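# Saturation by tilting: robust g-computation with generalized linear mixed models in cluster randomized trials with informative cluster sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When cluster size is informative, the usual mixed models and generalized estimating equations (GEEs) for a cluster randomized trial need not estimate either the individual-average or the cluster-average treatment effect (iATE, cATE). Lee, Harhay and Li showed that adding cluster size and its interaction with treatment makes g-computation consistent under misspecification. Their theorems concern parallel trials with bounded cluster sizes. They exclude generalized linear mixed models (GLMMs) and misspecified nonlinear exchangeable GEEs with individual-level covariates.

We observe that their linear model is an exponential tilt of the basic model by the cluster's outcome total, and we apply this tilt to other working models. The resulting "size-tilted models with g-computation" (ST-g) are consistent and asymptotically normal under misspecification for logistic GLMMs, for GEEs with general links and working correlations, and in multi-period designs. Individual-level covariates and unbounded cluster sizes are allowed, and one unweighted fit yields both estimands.

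We also find the exact moment threshold for the earlier linear estimator. For bounded outcomes without covariates, it generally estimates the iATE at the parametric rate only if cluster size has four moments, and it can be inconsistent when cluster size has infinite variance. The tilted logistic model needs two moments for that rate and one for consistency. Finally, stratified tilts attain the semiparametric efficiency bound.

**Keywords:** cluster randomized trial, informative cluster sizes, generalized linear mixed model, exponential tilting, g-computation, stepped wedge

## 1 Introduction

In a cluster randomized trial (CRT), a treatment effect can be averaged over individuals (the iATE) or over clusters (the cATE). These averages can differ under informative cluster sizes (ICS), that is, when outcomes or effects vary with cluster size. The treatment coefficient of a linear mixed model (LMM) or an exchangeable GEE may then converge to neither [1].

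Lee, Harhay and Li [2] proved that a simple repair works in parallel trials. Their cluster-size saturated models add cluster size and a treatment × size interaction to a suitably weighted LMM or canonical-link GEE. The resulting g-computation estimator (CS-g) is consistent and asymptotically normal when cluster sizes are bounded, M-estimation regularity conditions hold, and one of the following is true:

- (I) the working correlation is independence;
- (II) the link is the identity and the working variance is constant;
- (III) all covariates are cluster-level;
- (IV) the mean model is correct.

They leave both GLMMs and multi-period designs for future work. In particular, their theory does not cover a binary outcome analyzed by logistic regression with a random intercept and patient-level covariates.

Other routes to robustness are available. Model-robust standardization (MRS) adds a residual correction to the predictions of any working model, in parallel [3] and stepped wedge [4] trials. Targeted and semiparametric efficient estimators are given in [5,6], and linear adjustment is studied in [7,8], with unbounded sizes in [8]. Plain g-computation from LMMs and GEEs is justified in [6,9] under restrictions on the observed cluster sizes. We know of no earlier result that makes maximum likelihood in a logistic mixed model, followed by plain g-computation, robust to misspecification and ICS.

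In this article we obtain such a result by changing what is saturated. In a linear model, the added size terms can be read as a size-dependent shift of the random effect, and this shift is an exponential tilt. In a nonlinear model the same tilt reweights the random-effects distribution. Theorem 1 proves robustness for tilted models, and it contains CS-g under (I)–(III) as a special case.

The ingredients have a history. Tilting a density to match moments appears in Efron and Tibshirani [10] and in targeted maximum likelihood [11]. That calibrated residuals make model predictions robust is known in survey sampling [12] and in randomized trials [13], and it underlies [2]. Our contributions are the identification of cluster-size saturation with a tilt, the mixed models that result, their limit theory with unbounded clusters, and the moment thresholds.

We state the assumptions (Section 2) and estimands (Section 3), define ST-g (Section 4), and prove the main theorem (Section 5). We then treat heavy-tailed cluster sizes (Section 6) and efficiency (Section 7), and close with a discussion (Section 8).

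## 2 Assumptions

There are $m$ clusters. The baseline data $B_i$ of cluster $i$ comprise its size $N_i\ge1$, its covariates $X_i$ and, in a multi-period trial, the period of each observation. Its assignment $Z_i$ lies in a finite set $\mathcal Z$, which is $\{0,1\}$ in a parallel trial and a set of treatment sequences otherwise. The potential outcomes are $Y_i(z)\in\mathbb R^{N_i}$, and we observe $Y_i=Y_i(Z_i)$.

**A1.** (*Super-population sampling*) The vectors $(B_i,\{Y_i(z)\}_z,Z_i)$ are independent and identically distributed.

**A2.** (*Cluster randomization*) $Z_i$ is independent of $(B_i,\{Y_i(z)\}_z)$, with known probabilities $\pi_z=P(Z_i=z)>0$.

Cluster sizes need not be bounded, and members of a cluster need not be identically distributed.

We drop $i$ for a generic cluster and write $\bar Y$ and $\bar X$ for cluster means. Let $\mathbb P_m$ denote the average over clusters, $P$ the expectation over a new cluster, and $\mathbb G_m=\sqrt m(\mathbb P_m-P)$. The constant $C$ may change from line to line. Statements about suprema hold in outer probability where needed.

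## 3 Treatment Effect Estimands

A *target* $t\in\{1,\dots,T\}$ consists of a nonempty set $\mathcal Z_t\subseteq\mathcal Z$ and weights $c_t=c_t(B)\in[0,\infty)^N$. Put
$$p_t=P(Z\in\mathcal Z_t),\qquad \lambda_t=\mathbf 1^\top c_t,\qquad \ell_t=E[\lambda_t],\qquad S_t=I\{Z\in\mathcal Z_t\}\,c_t^\top Y,$$
and assume $0<\ell_t<\infty$. Write $\lambda=\max_t\lambda_t$. The target mean is
$$\Psi_t=\sum_{z\in\mathcal Z_t}\frac{\pi_z}{p_t}\,\frac{E[c_t^\top Y(z)]}{\ell_t}=\frac{E[S_t]}{p_t\ell_t}.$$
The estimand is $\Delta=h(\Psi,\ell)$, where $h$ is continuously differentiable near the true value.

In a parallel trial, take $\mathcal Z_t=\{a\}$ for $a=0,1$ and $c_t=(\lambda/N)\mathbf 1$. Then $\lambda=N$ gives individual averages and $\lambda=1$ gives cluster averages. Choices of $h$ give the iATE, the cATE, and the marginal risk and odds ratios.

In a multi-period trial, let $\mathbf 1_j$ indicate the $N_j$ observations in period $j$. Take $t=(j,a)$, $\mathcal Z_t=\{z:z_j=a\}$, and $c_t$ proportional to $\mathbf 1_j$. This gives the horizontal and vertical estimands of [4]. Defining $\mathcal Z_t$ by time on treatment gives exposure-time effects.

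## 4 ST-g: Size-tilted Models with g-computation

### 4.1 Size-tilted models

A *base model* is a family of distributions $f_\theta(\cdot\mid B,z)$ on $\mathbb R^N$, with $\theta$ in a compact set $\Theta\subset\mathbb R^q$. We require two properties:

- Its cumulant generating function $K_\theta(u)=K_\theta(u\mid B,z)$ is finite on $\mathbb R^N$.
- The closed convex hull of its support is $\mathcal Y^N$, where $\mathcal Y$ is $\mathbb R$, $[0,1]$ or $[0,\infty)$ and contains the outcomes.

The base model may be wrong in every other respect. Let $Q(B,z)$ and $U(B,z)$ be the fixed-effects and random-effects design matrices. We use three families.

**(L)** *LMMs.* The distribution is normal with mean $\mu_\theta=Q\beta$ and covariance $V_\theta=\sigma^2I+U\Lambda\Lambda^\top U^\top$, where $\sigma^2>0$.

**(G)** *GLMMs.* Given a random vector $\xi\sim\nu$ of fixed dimension, outcomes are independent with densities $b(y)\exp\{y\eta_k-\kappa(\eta_k)\}$, where $\eta=Q\beta+U\Lambda\xi$. In the logistic model, $\kappa(s)=\log(1+e^s)$ and $\nu$ is any law with $\int e^{|\xi|}d\nu<\infty$, such as the normal. In the Poisson model, $\kappa(s)=e^s$, and we require $\xi$ and the entries of $Q$ and $U$ to be bounded.

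**(E)** *GEEs.* A working mean $\mu_\theta$ and a positive definite working covariance $V_\theta$ are represented by the normal distribution with those moments.

Choose a fitting weight $\omega(B)>0$ such that every $c_t/\omega$ has entries in $[0,1]$. The unweighted choice $\omega=1$ works for the usual estimands, while [2] uses $\omega=\lambda/N$. Let $D(B,z)$ be the $N\times T$ matrix with columns $I\{z\in\mathcal Z_t\}c_t/\omega$. The *size-tilted model* has one additional parameter per target:
$$f_{\theta,\gamma}(y\mid B,z)=f_\theta(y\mid B,z)\exp\{u^\top y-K_\theta(u)\},\qquad u=D\gamma,\quad\gamma\in\mathbb R^T. \tag{1}$$
Its mean is $\mu_{\theta,\gamma}(B,z)=\nabla K_\theta(D\gamma)$.

**Proposition 1.** *(a) In families (L) and (E), model (1) is normal with mean $\mu_\theta+V_\theta u$ and covariance $V_\theta$.*

*(b) In family (G), model (1) is again a GLMM. Its linear predictor is $\eta+u$, and its random-effects law is*
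$$\nu_{\theta,\gamma}(d\xi)\propto e^{A(\xi)}\nu(d\xi),\qquad A(\xi)=\sum_{k=1}^N\{\kappa(\eta_k+u_k)-\kappa(\eta_k)\}. \tag{2}$$

*Proof.* For (a), complete the square. For (b), multiplying the conditional density by $e^{u^\top y}$ gives
$$e^{A(\xi)}\prod_kb(y_k)\exp\{y_k(\eta_k+u_k)-\kappa(\eta_k+u_k)\}.$$
Integrate over $\xi$ and normalize. $\square$

Consider the iATE in a parallel trial, so that $u=\gamma_z\mathbf 1$. For an LMM with random-intercept variance $\tau^2>0$, part (a) adds $\gamma_z(\sigma^2+\tau^2N)$ to the mean. The first term is absorbed by the arm intercepts, and the second is an arm-specific slope in $N$. The tilted basic LMM is therefore exactly the saturated LMM of [2].

For a logistic model, cluster size enters through the sum in (2). The likelihood requires one additional integral per cluster, of the same dimension as the usual one.

### 4.2 G-computation

Let $\hat\theta$ be any estimator with values in $\Theta$. Let $\hat\gamma$ maximize the weighted log-likelihood of (1) at $\hat\theta$. Equivalently, $\hat\gamma$ maximizes the concave function $\gamma\mapsto\mathbb P_m\mathcal L_{\hat\theta,\gamma}$, where
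$$\mathcal L_{\theta,\gamma}=\gamma^\top S-\omega K_\theta(D\gamma).$$
This definition includes joint maximum likelihood for $(\theta,\gamma)$. It also allows $\hat\theta$ to come from an ordinary fit of the base model.

Write $\vartheta=(\theta,\gamma)$ and define the fitted totals
$$M_{t,\vartheta}(B,z)=I\{z\in\mathcal Z_t\}\,c_t^\top\mu_\vartheta(B,z),\qquad \bar M_{t,\vartheta}(B)=\sum_z\frac{\pi_z}{p_t}M_{t,\vartheta}(B,z).$$
The ST-g estimator averages the model's marginal predictions:
$$\hat\ell_t=\mathbb P_m\lambda_t,\qquad\hat\Psi_t=\mathbb P_m\bar M_{t,\hat\vartheta}/\hat\ell_t,\qquad\hat\Delta=h(\hat\Psi,\hat\ell).$$
For a logistic GLMM, $\hat\Psi_t$ always lies in $[0,1]$.

### 4.3 Summary

1. Choose the targets and a base model.
2. Fit (1), either jointly or by fitting the base model and then the tilt.
3. Average and contrast the marginal predictions.
4. Use the variance estimator of Theorem 1 for inference.

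## 5 Robust Consistency of ST-g

We need a condition under which the tilt exists, and a moment condition.

**A3.** (*No separation*) For every $\gamma\ne0$, with $u=D(B,Z)\gamma$,
$$P\Big(u^\top Y<\sup_{y\in\mathcal Y^N}u^\top y\Big)>0.$$

When $\mathcal Y=\mathbb R$, A3 says only that the targets are not redundant: $P(D\gamma\ne0)>0$ for all $\gamma\neq0$. Otherwise, it suffices that in addition each $E[Y_k\mid B,Z]$ lies in the interior of $\mathcal Y$.

**A4.** (*Moments*) There are functions $F(B)\ge0$ and $H(B)\ge e$ with the following property. For each closed ball $\Gamma\subset\mathbb R^T$ there is a constant $C$ such that, for all $z$ and all $\vartheta,\vartheta'\in\Theta\times\Gamma$,
$$|M_\vartheta|\le CF,\qquad|M_\vartheta-M_{\vartheta'}|\le CFH\,|\vartheta-\vartheta'|. \tag{3}$$
We use this at two levels:

- **(i)** $E[|S|+F]<\infty$;
- **(ii)** $E[|S|^2+\lambda^2+F^2\log^2H]<\infty$.

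The Lipschitz factor $H$ enters only through its logarithm. This matters because the predictions of a tilted GLMM can be very sensitive to its parameters in large clusters.

**Lemma 1.** *Let $x(B)\ge1$ bound the entries of $Q$ and $U$ in absolute value for all $z$. Then (3) holds with the following choices.*

- *(L): $F=\lambda+\max_{t,z}|Q^\top c_t|+\max_{t,z}|U^\top c_t|^2/\omega$ and $H=e$.*
- *(G): $F=\lambda$ and $H=e(1+\lambda/\omega)^2x$.*
- *(E): $F=G(\lambda+\lambda^2/\omega)$ and $H=e$, where $G(B)\ge1$ bounds the entries of $\mu_\theta$ and $V_\theta$ and their Lipschitz constants on $\Theta$.*

**Lemma 2.** *Under A1–A3 and A4(i), $\gamma\mapsto P\mathcal L_{\theta,\gamma}$ has a unique maximizer $\gamma(\theta)$, which is continuous in $\theta$. Almost surely, for all large $m$, sample maximizers $\hat\gamma(\theta)$ exist for every $\theta$, and any choice of them satisfies $\sup_\theta|\hat\gamma(\theta)-\gamma(\theta)|\to0$.*

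Both lemmas are proved in the Appendix. Define
$$\psi_{t,\vartheta}=\frac{S_t-M_{t,\vartheta}(B,Z)}{p_t}+\bar M_{t,\vartheta}(B)-\lambda_t\Psi_t,$$
$$\varphi_\theta=\sum_t\left\{\frac{\partial h}{\partial\Psi_t}\frac{\psi_{t,(\theta,\gamma(\theta))}}{\ell_t}+\frac{\partial h}{\partial\ell_t}(\lambda_t-\ell_t)\right\}.$$
Let $\hat V=\mathbb P_m\hat\varphi^2$, where $\hat\varphi$ replaces $(\theta,\gamma(\theta),\Psi,\ell)$ by $(\hat\theta,\hat\gamma,\hat\Psi,\hat\ell)$.

**Theorem 1.** *Assume A1–A3, and let $\hat\theta$ be any sequence of estimators in $\Theta$.*

*(a) Under A4(i), $\hat\Delta\to\Delta$ almost surely.*

*(b) Under A4(ii), $\sqrt m(\hat\Delta-\Delta)=\mathbb G_m\varphi_{\hat\theta}+o_p(1)=O_p(1)$.*

*(c) If in addition $\hat\theta\xrightarrow{P}\theta_*$ for some $\theta_*\in\Theta$, then $\hat V\xrightarrow{P}V=P\varphi_{\theta_*}^2$. When $V>0$,*
$$\hat V^{-1/2}m^{1/2}(\hat\Delta-\Delta)\xrightarrow{d}N(0,1).$$

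Parts (a) and (b) require no convergence of $\hat\theta$. In part (c), the convergence may be arbitrarily slow, the information matrix may be singular, and $\theta_*$ may lie on the boundary, as when a variance component is zero.

For joint maximum likelihood, $\hat\theta$ converges if $\omega\log f_\theta$ is continuous in $\theta$ with an integrable envelope and $\theta\mapsto E[\omega\log f_{\theta,\gamma(\theta)}]$ has a unique maximizer. Indeed, Lemma 2 and the uniform law below then make the profile likelihood converge uniformly.

*Proof of Theorem 1.* We use two standard facts [14, Example 19.8 and Theorem 19.5].

- A class that is continuous in a compact parameter and has an integrable envelope obeys the strong law uniformly. We call this the *uniform law*.
- A class with $\int_0^1\sqrt{\log N_{[\,]}(\epsilon)}\,d\epsilon<\infty$ is Donsker, where $N_{[\,]}$ is its $L_2(P)$ bracketing number. Its empirical process is then bounded in probability and asymptotically $L_2(P)$-equicontinuous.

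By Lemma 2, $\hat\gamma$ eventually exists and lies in a fixed ball $\Gamma$ containing $\gamma(\Theta)$. The gradient of $\mathcal L_\vartheta$ in $\gamma$ is $S-M_\vartheta$, so $\mathbb P_m(S-M_{\hat\vartheta})=0$. Hence
$$\hat\ell_t(\hat\Psi_t-\Psi_t)=\mathbb P_m\psi_{t,\hat\vartheta}. \tag{4}$$
By A2, $E[M_{t,\vartheta}(B,Z)\mid B]=p_t\bar M_{t,\vartheta}(B)$. Therefore $P\psi_{t,\vartheta}=0$ for *every* $\vartheta$. The uniform law on $\Theta\times\Gamma$ now gives (a).

For (b), note that (3) implies
$$|\psi_{t,\vartheta}-\psi_{t,\vartheta'}|\le CF\min(1,H|\vartheta-\vartheta'|).$$
For $0<\delta<1$ we also have
$$\min(1,H\delta)\le\frac{2\log H}{\log(1/\delta)}.$$
Indeed, the right side exceeds one if $H>\delta^{-1/2}$, and otherwise $H\delta\le\sqrt\delta\le1/\log(1/\delta)$.

A $\delta$-net $\{\vartheta_j\}$ of $\Theta\times\Gamma$ thus gives $O(\delta^{-q-T})$ brackets $\psi_{t,\vartheta_j}\pm CF\min(1,H\delta)$. Each has size at most $C\|F\log H\|_2/\log(1/\delta)$. It follows that $\log N_{[\,]}(\epsilon)\le C/\epsilon$, so the class $\{\psi_{t,\vartheta}\}$ is Donsker.

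By dominated convergence and compactness, $\vartheta\mapsto\psi_{t,\vartheta}$ is uniformly continuous into $L_2(P)$. Lemma 2, equicontinuity and (4) give
$$\sqrt m\,\hat\ell_t(\hat\Psi_t-\Psi_t)=\mathbb G_m\psi_{t,(\hat\theta,\gamma(\hat\theta))}+o_p(1)=O_p(1).$$
A Taylor expansion of $h$ proves (b).

For (c), continuity of $\gamma(\cdot)$ and equicontinuity give $\mathbb G_m\varphi_{\hat\theta}=\mathbb G_m\varphi_{\theta_*}+o_p(1)$, and the central limit theorem applies. The function $\hat\varphi^2$ is continuous in the estimated parameters and has an integrable envelope near their limits. The uniform law gives $\hat V\xrightarrow{P}V$. $\square$

Equation (4) also shows that ST-g equals the MRS estimator built from the tilted model, which extends the finite-sample equivalence in [2].

### 5.1 Consequences for GLMMs, LMMs and GEEs

The first corollary follows directly from Theorem 1 and Lemma 1.

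**Corollary 1.** *Consider a parallel trial with binary outcomes, nonconstant $N$, and $0<E[Y_k\mid B,Z]<1$. Fit an unweighted logistic GLMM, with any covariates and random effects, using the tilt $u=(\gamma_z+\gamma_z'/N)\mathbf 1$. If $E[N]<\infty$, this single fit estimates both the iATE and the cATE consistently. If $E[N^2\log^2(eNx)]<\infty$, Theorem 1(b,c) applies to both.*

For the cATE alone, the tilt $\gamma_z'\mathbf 1/N$ suffices, and the moment condition reduces to $E[\log^2x]<\infty$. The second corollary recovers the estimators of [2] and removes their supplementary assumptions.

**Corollary 2.** *In a parallel trial, take $\omega=\lambda/N$. Let the base model be the saturated LMM or GEE of [2], and let $\hat\theta\in\Theta$ solve its weighted estimating equations for $\beta$, with any estimate of the covariance parameters.*

*(a) For the LMM, ST-g equals CS-g. Theorem 1 applies if $E[\lambda^2(N^2+|\bar X|^2+\bar Y^2)]<\infty$.*

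*(b) For the GEE, Theorem 1 applies if $E[\lambda^2(N^2G^2+\bar Y^2)]<\infty$, without any of (I)–(IV). Under (I), (II) or (III), ST-g equals CS-g.*

*Proof.* A3 holds because $u=\gamma_Z\mathbf 1$ and $\mathcal Y=\mathbb R$. Lemma 1 gives A4(ii).

The equalities use an identity from [2]. Let $r_i=\mathbf 1^\top(Y_i-\mu_{\hat\theta}(B_i,Z_i))$, and let $\hat\rho$ be the working intracluster correlation. Under (I), (II) or (III), the intercept and size equations in arm $a$ are
$$\sum_{i:Z_i=a}\frac{\omega_ir_i}{1+(N_i-1)\hat\rho}=0,\qquad\sum_{i:Z_i=a}\frac{N_i\omega_ir_i}{1+(N_i-1)\hat\rho}=0.$$
Adding them with coefficients $1-\hat\rho$ and $\hat\rho$ gives
$$\sum_{i:Z_i=a}\omega_ir_i=0. \tag{5}$$
Hence $\hat\gamma=0$. $\square$

Outside (I)–(III), the tilt adds $\gamma_z\{(1-\rho)v_k+\rho\sum_l\sqrt{v_kv_l}\}$ to the $k$th mean of an exchangeable GEE, where $v_k$ is the working variance. This term takes over the role of cluster size.

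### 5.2 Linear models in standard software

In an LMM, the tilt can be absorbed into the fixed effects. Suppose $V_{\hat\theta}D=Q\Pi$ for a matrix $\Pi$ common to all clusters. Multiplying the generalized least squares equations by $\Pi^\top$ gives $\mathbb P_m[\omega D^\top(Y-Q\hat\beta)]=0$, so $\hat\gamma=0$. Theorem 1 then applies to the ordinary fit.

In a parallel trial, $V_\theta u=(\sigma^2+\tau^2N)(\gamma_z+\gamma_z'/N)\mathbf 1$. Thus one unweighted LMM with arm-specific coefficients for $1$, $N$ and $1/N$ yields both the iATE and the cATE.

In a stepped wedge or crossover trial, take $c_t=\mathbf 1_j$ and $\omega=1$. With cluster variance $\tau^2$ and cluster-period variance $\upsilon^2$, the tilt adds
$$(\sigma^2+\upsilon^2N_l)\,\gamma_{l,z_l}+\tau^2\sum_jN_j\gamma_{j,z_j}$$
to the mean in period $l$. It therefore suffices to include period-by-treatment intercepts and size slopes, together with the cluster-level covariates $N_jI\{z_j=a\}$. These last terms carry each period's size into the mean of every other period.

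## 6 Exact Moment Threshold for CS-g

Corollary 2 asks for four moments of $N$ for the iATE, whereas Corollary 1 asks for little more than two. We now show that this difference belongs to the estimators and is not an artifact of the proofs. Failures of cluster-robust inference under heavy-tailed sizes were studied by Sasaki and Wang [15]. Here the saturation terms can make the point estimator itself inconsistent.

Consider a parallel trial with $\pi=\pi_1$, no covariates, outcomes in $[0,1]$ and nonconstant $N$. Let $\lambda\in\{1,N\}$ have finite mean, and let $\Delta=\Psi_1-\Psi_0$. Let $\hat\Delta_{CS}$ be the linear CS-g estimator, with unconstrained coefficients and a working correlation $\hat\rho\xrightarrow{P}\rho\in(0,1)$. Define
$$w=\frac{\lambda}{1+(N-1)\rho},\qquad\bar n=\frac{E[wN]}{E[w]},\qquad\chi_a=E[w(N-\bar n)\bar Y(a)].$$
The constant $\chi_a$ measures ICS in arm $a$. For example, it is positive if $E[\bar Y(a)\mid N]$ is strictly increasing in $N$.

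**Theorem 2.** *Assume A1 and A2 in this setting.*

*(a) Suppose $E[\lambda N]<\infty$ and $(1-\pi)\chi_1+\pi\chi_0\ne0$. Then $\sqrt m(\hat\Delta_{CS}-\Delta)=O_p(1)$ if and only if $E[\lambda^2N^2]<\infty$.*

*(b) Suppose $s^\alpha P(\lambda N>s)$ has a finite positive limit as $s\to\infty$, for some $\alpha\in(0,1)$. Then*
$$\hat\Delta_{CS}-\Delta\xrightarrow{d}\frac{\rho}{E[\lambda]}\{\pi R-(1-\pi)\}\Big(\chi_1+\frac{\chi_0}{R}\Big),\qquad R=\Big(\frac{1-\pi}{\pi}\Big)^{1/\alpha}\frac{\zeta_0}{\zeta_1},$$
*where $\zeta_0,\zeta_1$ are independent copies of a positive $\alpha$-stable variable. Unless $\chi_0=\chi_1=0$, the limit is almost surely nonzero and has unbounded support.*

*(c) Under A3, ST-g from the unweighted random-intercept logistic model with $Q=(\mathbf 1,z\mathbf 1)$ is consistent. Theorem 1(b,c) holds for it with A4(ii) replaced by $E[\lambda^2]<\infty$.*

The proof is in the Appendix. For the iATE, suppose $P(N>s)\sim cs^{-k}$ and $(1-\pi)\chi_1+\pi\chi_0\ne0$. If $1<k<2$, CS-g is inconsistent while the tilted logistic estimator is consistent. If $2<k\le4$, CS-g misses the rate $m^{-1/2}$ while the tilted logistic estimator attains it.

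## 7 Efficiency of Stratified Tilts

The efficiency gains reported in [2] come from simulation. A richer tilt gives a guarantee. In a parallel trial with $\Delta=h(\Psi_1,\Psi_0)$, define, for functions $g=(g_0,g_1)$ of $B$,
$$\varphi^g=\sum_{a=0}^1\frac{\partial h}{\partial\Psi_a}\frac{\lambda}{E[\lambda]}\left\{\frac{I\{Z=a\}}{\pi_a}(\bar Y-g_a)+g_a-\Psi_a\right\}.$$
The influence functions of CS-g, of MRS with a regular working model, and of the unadjusted estimator all have this form. The efficient influence function corresponds to $g_a^*=E[\bar Y(a)\mid B]$ [6, Theorem 3, with full enrollment].

Suppose outcomes lie in $[0,1]$ and $B=(N,X)$ is bounded. Use the random-intercept logistic base model with $Q=(\mathbf 1,z\mathbf 1,X)$. Partition the range of $B$ into $J=J_m$ nonrandom cells $\mathcal B_j$, each with constant $N$ and diameter at most $r_m$. Tilt by $u=\gamma_{z,j}\mathbf 1$ on $\mathcal B_j$.

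The likelihood equations for the tilt match fitted and observed totals in every arm and cell. We allow $\hat\gamma_{z,j}=\pm\infty$, and set $\hat\gamma_{z,j}=0$ if arm $z$ has no cluster in cell $j$. Let $\hat g_a(B)$ be the fitted mean of $\bar Y$ in arm $a$. Form $\hat\Psi_a=\mathbb P_m[\lambda\hat g_a]/\mathbb P_m\lambda$, and then $\hat\Delta$ and $\hat V$ as before.

**Theorem 3.** *Assume A1 and A2, $r_m^2\log m\to0$ and $J_m^3\log^2m=o(m)$. For every sequence of estimators $\hat\theta\in\Theta$, convergent or not,*
$$\sqrt m(\hat\Delta-\Delta)=\mathbb G_m\varphi^{g^*}+o_p(1),\qquad\hat V\xrightarrow{P}V^*=P(\varphi^{g^*})^2.$$
*Moreover, $V^*\le P(\varphi^g)^2$ for every square-integrable $g$.*

The proof is in the Appendix. Cubes of side $1/\log m$ satisfy both rate conditions. Reaching the bound through a growing sieve is a classical idea [16]. Here it is done by g-computation from a mixed model, without sample splitting or any smoothness of $g^*$.

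## 8 Discussion

Cluster-size saturation is the linear case of a tilt that matches fitted and observed outcome totals. Applying that tilt directly extends the robustness theorem of [2] to logistic GLMMs, to nonlinear GEEs with individual-level covariates, and to multi-period trials. The extension allows unbounded cluster sizes and needs no regularity of the base fit beyond convergence within a compact set.

Several limits should be noted.

- Our results concern the tilted GLMM. They do not establish consistency of the GLMM in [2] that only adds size terms to the linear predictor.
- A Poisson model with normal random effects has no positive tilt, because its moment generating function is infinite there. Counts require bounded random effects or family (E).
- As in [2], assignments are independent across clusters. We justify the influence-function variance estimator and do not treat the jackknife.
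- All results are asymptotic, and we report no simulations. The partitions in Theorem 3 are practical only when the baseline data are low-dimensional.

## Appendix: Proofs of Lemmas 1–2 and Theorems 2–3

### A.1 Proof of Lemma 1

In families (L) and (E), $c_t^\top\mu_\vartheta=c_t^\top\mu_\theta+c_t^\top V_\theta D\gamma$. For (L), this is a polynomial in $(\beta,\sigma^2,\Lambda,\gamma)$ whose coefficients are bounded by $CF$. For (E), use $\|c_t\|_1\le\lambda$ and $\|D\gamma\|_1\le\|\gamma\|_1\lambda/\omega$.

For (G), work on the convex hull of $\Theta\times\Gamma$ and put $n=1+\lambda/\omega$. The derivatives $\kappa'$ and $\kappa''$ are bounded at all relevant arguments. This holds globally in the logistic model, and it holds in the Poisson model because $\eta_k$ and $u_k$ are bounded.

Let $E_\vartheta$ denote expectation under the law (2). Then $\mu_{\vartheta,k}=E_\vartheta\,\kappa'(\eta_k+u_k)$ is bounded, so $|M_\vartheta|\le C\lambda$.

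Write $\partial$ for the gradient in $\vartheta$. We have $\sum_k(|u_k|+|\partial u_k|)\le Cn$ and $|\partial\eta_k|\le Cx(1+|\xi|)$. Also,
$$\partial A=\sum_k\big[\{\kappa'(\eta_k+u_k)-\kappa'(\eta_k)\}\,\partial\eta_k+\kappa'(\eta_k+u_k)\,\partial u_k\big].$$
Thus $|A|\le Cn$ and $|\partial A|\le Cnx(1+|\xi|)$. Jensen's inequality controls the tilted random effect:
$$E_\vartheta|\xi|\le\log E_\vartheta e^{|\xi|}\le2\sup_\xi|A|+\log\int e^{|\xi|}d\nu\le Cn.$$
These bounds justify differentiation under the integral, which gives
$$\partial\mu_{\vartheta,k}=E_\vartheta\big[\kappa''(\eta_k+u_k)\,\partial(\eta_k+u_k)\big]+\mathrm{Cov}_\vartheta\{\kappa'(\eta_k+u_k),\partial A\}.$$
Hence $|\partial\mu_{\vartheta,k}|\le Cn^2x$. Summing with weights $c_t$ proves (3). $\square$

### A.2 Proof of Lemma 2

We have $\omega K_\theta(D\gamma)=\int_0^1\gamma^\top M_{(\theta,s\gamma)}\,ds$. By A4(i), $\mathcal L_{\theta,\gamma}$ is therefore continuous, with an integrable envelope on compact sets. So $L_\theta(\gamma)=P\mathcal L_{\theta,\gamma}$ is jointly continuous, and the uniform law applies on compact sets.

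The function $K_\theta$ is strictly convex, since the support of $f_\theta$ lies in no hyperplane. A3 implies $P(D\gamma\ne0)>0$ for $\gamma\ne0$. Thus $L_\theta$ is strictly concave.

As $s\to\infty$, $K_\theta(su)/s$ increases to $\sup_{y\in\mathcal Y^N}u^\top y$. For $\gamma\neq0$, monotone convergence and A3 give
$$L_\theta(s\gamma)/s\ \downarrow\ E\Big[\omega\Big(u^\top Y-\sup_{y\in\mathcal Y^N}u^\top y\Big)\Big]\in[-\infty,0).$$
The closed convex set $\{\gamma:L_\theta(\gamma)\ge L_\theta(0)\}$ contains the origin but no ray from it, so it is bounded. A unique maximizer therefore exists.

Fix $\theta_0$ and $\epsilon>0$, and put $\gamma_0=\gamma(\theta_0)$. By continuity, there are $\delta>0$ and a neighborhood $O$ of $\theta_0$ such that
$$L_\theta(\gamma)\le L_\theta(\gamma_0)-\delta\qquad\text{for }\theta\in O,\ |\gamma-\gamma_0|=\epsilon.$$
Almost surely, the sample criterion eventually satisfies the same inequality with $\delta/2$.

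A finite concave function that is smaller on a sphere than at its center attains its maximum, and does so only inside the sphere. So for $\theta\in O$, both $\gamma(\theta)$ and every sample maximizer lie within $\epsilon$ of $\gamma_0$. This proves continuity. Covering $\Theta$ by finitely many such neighborhoods, and letting $\epsilon\downarrow0$ along a sequence, proves the remaining claims. $\square$

### A.3 Proof of Theorem 2

Let $\hat w$ be $w$ evaluated at $\hat\rho$, and let $\sum_a$ denote a sum over arm $a$. Without covariates, the saturated LMM fits $\bar Y$ on $(1,N)$ in each arm by least squares with weights $\hat w$. Its slope is
$$\hat b_a=\frac{\sum_a\hat w(N-\hat n_a)\bar Y}{\sum_a\hat w(N-\hat n_a)^2},\qquad\hat n_a=\frac{\sum_a\hat wN}{\sum_a\hat w}.$$
Since $wN\le\lambda/\rho$, the uniform law over correlations near $\rho$ applies. It shows that $\hat n_a\xrightarrow{P}\bar n$ and that the numerator is $m\{\pi_a\chi_a+o_p(1)\}$.

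Let $\tilde Y_a$ and $\tilde N_a$ be the $\lambda$-weighted means of $\bar Y$ and $N$ in arm $a$, and let $\tilde N$ be the $\lambda$-weighted mean of $N$ over both arms. By (5), the fitted line passes through $(\tilde N_a,\tilde Y_a)$. The CS-g estimate of $\Psi_a$ is therefore
$$\tilde Y_a+\hat b_a(\tilde N-\tilde N_a). \tag{6}$$

**(a)** Put $\hat\pi=\mathbb P_m[Z\lambda]/\mathbb P_m\lambda$. Since $\tilde N=\hat\pi\tilde N_1+(1-\hat\pi)\tilde N_0$, (6) gives
$$\hat\Delta_{CS}=\tilde Y_1-\tilde Y_0-\frac{(1-\hat\pi)\hat b_1+\hat\pi\hat b_0}{\hat\pi(1-\hat\pi)\,\mathbb P_m\lambda}\ \mathbb P_m[(Z-\hat\pi)\lambda N].$$
Because $E[\lambda^2]\le E[\lambda N]<\infty$, both $\tilde Y_1-\tilde Y_0-\Delta$ and $\hat\pi-\pi$ are $O_p(m^{-1/2})$. Also $wN^2\le\lambda N/\rho$, so $\hat b_a\xrightarrow{P}\chi_a/E[w(N-\bar n)^2]$. The fraction above thus has a finite nonzero limit.

It follows that $\sqrt m(\hat\Delta_{CS}-\Delta)$ is tight exactly when $\sqrt m\,\mathbb P_m\Xi$ is tight, where $\Xi=(Z-\pi)\lambda N$. We have $E[\Xi]=0$ and $E[\Xi^2]=\pi(1-\pi)E[\lambda^2N^2]$, so sufficiency follows from the central limit theorem.

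Necessity is the classical converse, whose proof we recall. Let $\phi$ be the characteristic function of $\Xi$, and let $\Xi'$ be an independent copy. Tightness gives some $s>0$ with $|\phi(s/\sqrt m)|^{2m}\ge1/2$ for all $m$. Hence
$$m\,E\big[1-\cos\{s(\Xi-\Xi')/\sqrt m\}\big]\le\log2.$$
Fatou's lemma gives $E(\Xi-\Xi')^2<\infty$, and so $E[\Xi^2]<\infty$.

**(b)** Put $W_a=\sum_a\lambda N$. Under the tail condition, a sum of $n$ independent copies of $\lambda N$, divided by $n^{1/\alpha}$, converges in law to a positive $\alpha$-stable variable [17, Section XIII.6]. Conditioning on the assignments gives
$$m^{-1/\alpha}(W_0,W_1)\xrightarrow{d}(\pi_0^{1/\alpha}\zeta_0,\ \pi_1^{1/\alpha}\zeta_1).$$
In particular, $W_a/m\xrightarrow{P}\infty$ and $W_0/W_1\xrightarrow{d}R$.

The identity $\hat\rho\hat wN^2=\lambda N-(1-\hat\rho)\hat wN$ shows that the denominator of $\hat b_a$ is $W_a/\hat\rho+O_p(m)$. Therefore
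$$\hat b_a(\tilde N-\tilde N_a)=\{\rho\pi_a\chi_a+o_p(1)\}\frac{m}{W_a}\left(\frac{W_0+W_1}{m\,\mathbb P_m\lambda}-\frac{W_a}{\sum_a\lambda}\right)=\frac{\rho\chi_a}{E[\lambda]}\left(\pi_a\frac{W_0+W_1}{W_a}-1\right)+o_p(1).$$
Since $\tilde Y_a\to\Psi_a$, subtracting the two arms in (6) gives the stated limit. The last claim holds because $R$ has a positive density on $(0,\infty)$.

**(c)** Consistency follows from Theorem 1(a). For $\lambda=1$, Lemma 1 gives constant $F$ and $H$, so A4(ii) holds.

Let $\lambda=N$. In either arm, the fitted individual mean is the expectation of $\kappa'(\eta+\gamma)$ under the law proportional to $e^{Nd(\eta)}d\nu$, where $d(\eta)=\kappa(\eta+\gamma)-\kappa(\eta)$. Its derivative in $N$ is the covariance of $\kappa'(\eta+\gamma)$ and $d(\eta)$. Both are monotone in $\eta$, so the sign of this covariance does not depend on $N$. The fitted mean is thus a monotone function of $N$ with values in $[0,1]$.

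Such functions have $L_2$ bracketing entropy at most $C/\epsilon$ under every probability measure [14, Example 19.11]. Applying this under the measure $N^2dP/E[N^2]$ shows that $\{\psi_{t,\vartheta}\}$ is Donsker. The rest of the proof of Theorem 1 uses only continuity and square-integrable envelopes. $\square$

### A.4 Proof of Theorem 3

Fix an arm $a$, suppress it in the notation, and discard cells of probability zero. Put $I=I\{Z=a\}$ and $\Omega=\lambda(1-I/\pi_a)$. Then $\Omega$ is bounded and $E[\Omega\mid B]=0$.

The fit satisfies $\mathbb P_m[sI(\bar Y-\hat g)]=0$ for every function $s(B)$ that is constant on cells. Taking $s=\lambda$ gives
$$(\mathbb P_m\lambda)(\hat\Psi-\Psi)=\mathbb P_m\Big[\lambda\Big\{\frac{I}{\pi_a}(\bar Y-g^*)+g^*-\Psi\Big\}\Big]+\mathbb P_m[\Omega(\hat g-g^*)]. \tag{7}$$
We show that $\mathbb G_m[\Omega(\hat g-g^*)]=o_p(1)$.

*Step 1: entropy.* Let $\bar\mu_{\theta,\gamma}(B)$ be the model mean of $\bar Y$ under a scalar tilt $\gamma\in[-\infty,\infty]$. It increases continuously from 0 to 1 in $\gamma$.

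For each of the finitely many pairs $(N,y)$ with $y\in\{0,1\}^N$, $\log f_\theta(y\mid B,a)$ is Lipschitz in $(\theta,X)$ on bounded sets. If two log mass functions differ by at most $\epsilon$, then after a common tilt they differ by at most $2\epsilon$. Hence $\bar\mu_{\theta,\gamma}$ is Lipschitz in $(\theta,X)$, uniformly in $\gamma$.

Let $\mathcal G_m$ be the class of functions equal to $\bar\mu_{\theta,\gamma_j}$ on $\mathcal B_j$, for some $\theta,\gamma_1,\dots,\gamma_J$. Take an $\epsilon$-net of $\Theta$. For each net point and each cell, divide $[-\infty,\infty]$ into $\lceil\epsilon^{-2}\rceil$ intervals, over each of which $E[\bar\mu_{\theta,\gamma}\mid\mathcal B_j]$ increases by at most $\epsilon^2$. The endpoint functions, widened by $C\epsilon$, form brackets of $L_2$ size at most $C\epsilon$. Thus, for $\epsilon\le1$,
$$\log N_{[\,]}(\epsilon,\mathcal G_m)\le CJ\log(e/\epsilon).$$
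The same bound holds for the classes $\{sI(g-\bar Y)\}$, $\{\Omega(g-g')\}$ and $\{|g-g'|\}$, where $g,g'\in\mathcal G_m$ and $s$ ranges over the $2^J$ cellwise signs.

The maximal inequality for uniformly bounded classes [14, Lemma 19.36] now gives $\sup|\mathbb G_m|=O_p(\sqrt J)$ over each class. Over members with $L_2$ norm below $\delta\le1$, it gives
$$E\sup|\mathbb G_m|\le C\Big\{\delta\sqrt{J\log(e/\delta)}+J\log(e/\delta)/\sqrt m\Big\}. \tag{8}$$

*Step 2: distance to a population fit.* Let $g_m^*$ be the cellwise mean of $g^*$. For each $\theta$, choose $g_\theta\in\mathcal G_m$ with base parameter $\theta$ and the same cell means as $g^*$.

Let $\theta'$ be the point nearest $\hat\theta$ in a fixed $m^{-1}$-net of $\Theta$ with $O(m^q)$ points. Let $\hat g'$ have parameters $(\theta',\hat\gamma)$, so that $\|\hat g-\hat g'\|_\infty\le C/m$. By monotonicity in $\gamma$, the difference $\hat g'-g_{\theta'}$ has a constant sign $s$ on each cell. Therefore
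$$\pi_aP|\hat g'-g_{\theta'}|=P[sI(\hat g'-\bar Y)]=(P-\mathbb P_m)[sI(\hat g'-\bar Y)]+O(m^{-1})=O_p\big(\sqrt{J/m}\big).$$
Both functions lie in $[0,1]$, so $\|\hat g'-g_{\theta'}\|_2=O_p\{(J/m)^{1/4}\}$.

*Step 3: the remainder.* Write
$$\hat g-g^*=(\hat g-\hat g')+(\hat g'-g_{\theta'})+(g_{\theta'}-g_m^*)+(g_m^*-g^*),$$
and apply $\mathbb G_m[\Omega\,\cdot\,]$ to each term.

- The first term contributes $O(m^{-1/2})$.
- By (8) and Step 2, the second contributes $O_p\{(J^3\log^2m/m)^{1/4}+J\log m/\sqrt m\}$.
- The Lipschitz bound gives $\|g_\theta-g_m^*\|_\infty\le Cr_m$. Hoeffding's inequality and a union bound over the net show that the third contributes $O_p(r_m\sqrt{\log m})$.
- The fourth contribution has mean zero and variance at most $C\|g_m^*-g^*\|_2^2$. This tends to zero because $r_m\to0$, uniformly continuous functions are dense in $L_2$, and cellwise averaging is a contraction.

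All four contributions are $o_p(1)$. Equation (7) and the delta method give the stated expansion.

The same decomposition, with the uniform bound for $\{|g-g'|\}$ from Step 1, gives $\mathbb P_m|\hat g-g^*|\xrightarrow{P}0$. Since all the functions involved are bounded, $\hat V\xrightarrow{P}V^*$.

Finally, $\varphi^g-\varphi^{g^*}$ is $Z-\pi_1$ times a function of $B$, whereas $E[\varphi^{g^*}\mid B,Z]$ does not depend on $Z$. By A2, $\varphi^g-\varphi^{g^*}$ is orthogonal to $\varphi^{g^*}$, and so $P(\varphi^g)^2\ge V^*$. $\square$
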